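\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,paralist,times}

\newcommand{\andd}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\SELECT}{\mathrm{SELECT}}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\axis}{\mathit{axis}}
\newcommand{\self}{\mathit{self}}
\newcommand{\nexts}{\mathit{next}}
\newcommand{\edges}{\mathit{edge}}
\newcommand{\nodes}{\mathit{node}}
\newcommand{\cc}{{::}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Context-Free Path Queries versus Nested Expressions on RDF Graphs:
A Counterexample and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Path queries relate the nodes of an RDF graph through walks of unbounded
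length. Zhang, Feng, Wang, Rao, and Wu introduced cfSPARQL, in which such
walks are described by context-free grammars. Their main claim is that it is
strictly more expressive than nested regular expressions and property paths,
with the same evaluation complexity as SPARQL. We show that both inclusions
are false: no cfSPARQL pattern expresses the nested expression
$(\nexts\cc[\nexts])^*$ or the property path $(!r)^*$. We then give short
proofs of the remaining parts of the claim, namely the complexity bounds and
the separation from the regular languages. The inclusions hold when no nesting
or negation occurs under a star. They hold without restriction, at the same
complexity, in an extended language whose grammars may use subqueries as
terminals. All results are for set semantics, as in the original paper.
\end{abstract}

\section{Introduction}

An RDF graph is a finite set of triples, and many questions about it ask which
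resources can be reached from which. The first version of SPARQL has no
recursion, so several languages add path expressions to it. The language
nSPARQL of P\'erez et al.~\cite{nsparql} adds \emph{nested regular expressions}
(nre), which can test a side condition at every step. SPARQL~1.1~\cite{w3c}
adds \emph{property paths}, which can exclude given predicates. Zhang and Van
den Bussche~\cite{tarski} study nre with negation (nre$^\neg$). Context-free
grammars offer a different kind of recursion, and Hellings~\cite{hellings}
studies conjunctive queries built from them on edge-labeled graphs.

Zhang et al.~\cite{source} carry these queries over to RDF. They define
context-free path queries (CFPQ), their conjunctions (CCFPQ), unions of
conjunctions (UCCFPQ), and the language cfSPARQL. Their main result says that
UCCFPQ strictly contains nre, that cfSPARQL strictly contains nSPARQL and
property paths, and that evaluation is no harder than for conjunctive queries
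and SPARQL, respectively.\footnote{We use the numbering of the version
of~\cite{source} on arXiv, which states its propositions without proofs.}

However, this result cannot be proved as stated, because the inclusions are
false. A grammar names only finitely many predicates. If we draw a permutation
with an unnamed predicate on top of a complete graph, then the grammar sees
only the complete graph, whereas a nested expression can follow the
permutation. This paper therefore gives a disproof, and a short proof of a
corrected statement. Its contributions are the following.
\begin{compactitem}
\item We show that neither $(\nexts\cc[\nexts])^*$ nor $(!r)^*$ is expressible
in UCCFPQ, or even in cfSPARQL (Propositions~\ref{prop:no-ucc}
and~\ref{prop:no-cf}). This refutes Propositions~5 and~8 and Corollaries~1
and~2 of~\cite{source}.
\item For the original languages, we prove the claimed complexity of
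evaluation and the existence of a CFPQ that nSPARQL cannot express, even with
negation. We also prove the inclusions for expressions with no nesting or
negation under a star.
\item We allow a previously defined query to serve as a terminal. With this
one change, the inclusions hold for all expressions, they are strict, and the
complexity classes are unchanged (Corollary~\ref{cor:main}).
\end{compactitem}
The proofs need no normal form for grammars or expressions. They rely on the
Ehrenfeucht--Fra\"iss\'e theorem and, for the complexity lower bounds, on the
hardness of 3-colorability and of SPARQL evaluation.

The closest earlier results concern regular paths. P\'erez et
al.~\cite{nsparql} show that nSPARQL needs nesting, and Barcel\'o et
al.~\cite{relative} show that nre and conjunctive regular path queries are
incomparable. Libkin et al.~\cite{trial} exploit the fact that different RDF
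graphs can have the same $\nexts$, $\edges$, and $\nodes$ relations. Our
counterexample makes these relations fully symmetric as well, and then applies
the classical comparison of one cycle with two (see~\cite{libkin}). The use of
subqueries as steps of a path is taken from Bourhis et al.~\cite{nest} and
Reutter et al.~\cite{regular}, who study it for regular paths. The remaining
arguments adapt standard ones, which we credit where they are used.

\paragraph{Organization of the paper}
Section~\ref{sec:pre} fixes the notation and the logical tools.
Section~\ref{sec:cfpq} treats the evaluation of path queries, and
Section~\ref{sec:expr} compares them with nre. Section~\ref{sec:cfsparql}
extends the counterexample to cfSPARQL. Section~\ref{sec:neg} adds negation
and completes the corrected result, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

This section recalls the regular query languages and their connection with
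logic.

\subsection{nSPARQL and its variants}

\paragraph{\textbf{RDF graphs and labels}}
Let $U$ be an infinite set of IRIs. An \emph{RDF graph} is a finite set
$G\subseteq U^3$, and $\adom(G)$ is the set of IRIs occurring in it. An
\emph{axis} is $\self$, or one of $\nexts,\edges,\nodes$, or an inverse of
these three. A \emph{label} has the form $\axis$ or $\axis\cc c$ with
$c\in U$. Each label $l$ denotes a binary relation $\sem{l}_G$ on $\adom(G)$:
\begin{align*}
\sem{\nexts\cc c}_G&=\{(a,b)\mid (a,c,b)\in G\},&
\sem{\edges\cc c}_G&=\{(a,b)\mid (a,b,c)\in G\},\\
\sem{\nodes\cc c}_G&=\{(a,b)\mid (c,a,b)\in G\},&
\sem{\self\cc c}_G&=\{(c,c)\}\cap\adom(G)^2.
\end{align*}
Inverse axes give the converse relations, and
$\sem{\axis}_G=\bigcup_c\sem{\axis\cc c}_G$.

\paragraph{\textbf{Nested regular expressions}}
An \emph{nre} is built from labels by composition $e/f$, union $e|f$,
reflexive transitive closure $e^*$ on $\adom(G)$, and \emph{nesting}:
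\[
\sem{\axis\cc[e]}_G=\bigcup\{\sem{\axis\cc c}_G\mid (c,d)\in\sem{e}_G
\text{ for some }d\}.
\]
An \emph{nre$^\neg$} may also use two forms of \emph{negation}: the difference
$e-f$, and the complement $e^c$ within $\adom(G)^2$. We call an expression
\emph{flat} if no nesting or negation occurs in the scope of a star.

We read property paths with set semantics and variable endpoints. Each of them
is then an nre$^\neg$. Indeed, inverses can be pushed to the leaves, an IRI $c$
is $\nexts\cc c$, the path of length zero is $\self\cc[\nexts|\nexts^{-1}]$,
and the negated set $!(c_1|\cdots|c_n)$ is
$\nexts\cc[\self-(\self\cc c_1|\cdots|\self\cc c_n)]$. In particular, $!r$
follows any triple whose predicate is not $r$.

\paragraph{\textbf{Patterns}}
We write variables as $x,y,z,\ldots$, without question marks. An \emph{atom} is
a \emph{triple pattern} $(x,y,z)$ or a \emph{binary atom} $(x,E,y)$, where $E$
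denotes a binary relation on $\adom(G)$. Variables may repeat. \emph{Patterns}
are built from atoms by five operators, and a pattern $P$ denotes a set
$\sem{P}_G$ of partial mappings from variables to $\adom(G)$~\cite{sparql}:
\begin{compactitem}
\item an atom gives the assignments of its variables that satisfy it;
\item $P_1\UNION P_2$ gives $\sem{P_1}_G\cup\sem{P_2}_G$;
\item $P_1\andd P_2$ gives all $\mu_1\cup\mu_2$ such that the
$\mu_i\in\sem{P_i}_G$ are \emph{compatible}, that is, agree on their common
variables;
\item $P_1\OPT P_2$ gives these and also each $\mu_1\in\sem{P_1}_G$ that is
compatible with no member of $\sem{P_2}_G$;
\item $P\FILTER C$ keeps the mappings satisfying $C$, a Boolean combination of
conditions $\bound(x)$, $x=y$, and $x=c$, where an equality with an unbound
variable is false;
\item $\SELECT_S(P)$ restricts each mapping to the variables in $S$.
\end{compactitem}
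The atoms of \emph{nSPARQL} and \emph{nSPARQL$^\neg$} are the $(x,e,y)$ with
$e$ an nre and an nre$^\neg$, respectively. The atoms of \emph{SPARQL} are the
triple patterns. A constant in a triple pattern is simulated by a fresh
variable, $\FILTER$, and $\SELECT$.

We identify a mapping on $\{x,y\}$ with a pair. One query \emph{expresses}
another if the two have the same answers on every RDF graph. The
\emph{evaluation problem} asks whether a given mapping is an answer. For its
\emph{data complexity} the query is fixed, and for its \emph{combined
complexity} the query is part of the input.

\subsection{Formulas and games}

Given a pattern $P$, we view a nonempty graph $G$ as a structure with universe
$\adom(G)$. It has the ternary relation $T=G$ and a unary relation
$\{c\}\cap\adom(G)$ for each IRI $c$ occurring in $P$. Let $G^P$ be its
expansion by the relations of the binary atoms of $P$. The next lemma is the
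usual relational reading of SPARQL (compare~\cite{angles}).

\begin{lemma}\label{lem:fo}
For every pattern $P$ and finite set $X$ of variables there is a first-order
formula $\varphi_{P,X}$ such that, for all nonempty $G$ and all
$\mu\colon X\to\adom(G)$, we have $\mu\in\sem{P}_G$ if and only if
$G^P\models\varphi_{P,X}[\mu]$.
\end{lemma}
\begin{proof}
For an atom, take the atom itself if $X$ is its set of variables, and false
otherwise. With $Y,Z$ ranging over sets of variables of $P$, put
\begin{align*}
\varphi_{P_1\UNION P_2,X}&=\varphi_{P_1,X}\vee\varphi_{P_2,X},\\
\varphi_{P_1\andd P_2,X}&=\textstyle\bigvee_{Y\cup Z=X}
  (\varphi_{P_1,Y}\wedge\varphi_{P_2,Z}),\\
\varphi_{P_1\OPT P_2,X}&=\varphi_{P_1\andd P_2,X}\vee
  \bigl(\varphi_{P_1,X}\wedge\neg\textstyle\bigvee_Y
  \exists(Y\setminus X)\,\varphi_{P_2,Y}\bigr),\\
\varphi_{P_1\FILTER C,X}&=\varphi_{P_1,X}\wedge C_X,\\
\varphi_{\SELECT_S(P_1),X}&=\textstyle\bigvee_{Y\cap S=X}
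  \exists(Y\setminus X)\,\varphi_{P_1,Y}.
\end{align*}
Here $C_X$ is $C$ with $\bound(x)$ replaced by the truth value of $x\in X$, and
with each equality involving a variable outside $X$ replaced by false. Each
line restates the semantics of one operator. \qed
\end{proof}

We use the \emph{Ehrenfeucht--Fra\"iss\'e theorem} in the following form
\cite[Chapters~3 and~7]{libkin}. Take two structures over a finite relational
signature, each with a distinguished element. In each of $k$ rounds, Spoiler
picks an element of either structure and Duplicator picks one of the other.
Duplicator wins if the distinguished pair and the chosen pairs form a partial
isomorphism. She has a winning strategy exactly when the distinguished elements
satisfy the same first-order formulas of quantifier rank at most $k$. The same
holds for monadic second-order logic (MSO) when sets may also be picked and
membership in them must be preserved. For each $k$, both equivalences have
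finitely many classes.

\section{Context-free path queries}\label{sec:cfpq}

This section recalls the path queries of~\cite{source}, defines their
extension, and settles the complexity of both.

\paragraph{\textbf{The original queries}}
Consider a context-free grammar whose terminals are finitely many labels. A
word $w$ of terminals denotes the composition $\sem{w}_G$ of the relations of
its letters, and the empty word $\epsilon$ denotes the identity on $\adom(G)$.
A non-terminal $v$ denotes
\begin{equation}\label{eq:R}
\R_v(G)=\bigcup\{\sem{w}_G\mid v\text{ derives the terminal word }w\}.
\end{equation}
In the terminology of~\cite{source}, these are the pairs joined by a path with
a trace derivable from $v$.

A \emph{CFPQ} is an atom $v(x,y)$. A \emph{CCFPQ} $\mathbf q(x,y)$ is a
conjunction of such atoms and triple patterns in which $x$ and $y$ occur, the
other variables being existentially quantified. A \emph{UCCFPQ} is a finite
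disjunction of CCFPQs. Different atoms may use different grammars, since
grammars can be merged after renaming their non-terminals.

\paragraph{\textbf{Subqueries as terminals}}
The correction changes only the set of terminals.

\begin{definition}
\emph{CFPQ$^+$} and \emph{UCCFPQ$^+$} are defined inductively in the same way,
except that a terminal may also be $\langle\mathbf q\rangle$ for a previously
constructed UCCFPQ$^+$ $\mathbf q$. This terminal denotes the set of answers of
$\mathbf q$. The size of a query includes the sizes of its grammars and
subqueries.
\end{definition}

\paragraph{\textbf{Query evaluation}}
The usual fixed-point computation (see~\cite{hellings}) handles the original
and the extended queries together.

\begin{proposition}\label{prop:np}
The evaluation of CCFPQ, of UCCFPQ, and of UCCFPQ$^+$ has polynomial data
complexity and NP-complete combined complexity.
\end{proposition}
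\begin{proof}
Given the relations of the terminals, all $\R_v(G)$ can be computed in time
polynomial in the graph and the grammar. Start with an empty relation for each
non-terminal. For each rule $v\to X_1\cdots X_m$, add the composition of the
current relations of $X_1,\ldots,X_m$ to that of $v$, and repeat until nothing
changes. Each relation grows at most $|\adom(G)|^2$ times. Every pair added
belongs to~\eqref{eq:R}, by induction on the additions. Every pair
in~\eqref{eq:R} is added, by induction on derivation trees.

For a fixed query, evaluate the subqueries from the inside out, trying all the
polynomially many assignments for each. For the NP bound, guess a set of pairs
for the query and for each subquery, with a witnessing disjunct and assignment
for every pair. Check the witnesses, using the guessed sets as the relations of
the terminals $\langle\mathbf q\rangle$, and check that the input pair is in
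the outermost set. Answers are monotone in the relations of the terminals, so
by induction from the inside out only true answers pass. Guessing all the true
answers passes the witness checks.

For hardness, take $G=\{(i,c,j)\mid i,j\in\{1,2,3\},\,i\ne j\}$ and the rule
$v\to\nexts$. A graph $H$ is 3-colorable exactly when $(1,2)$ is an answer of
$v(x,y)\wedge\bigwedge_{st\in E(H)}v(z_s,z_t)$. \qed
\end{proof}

\section{Expressivity of the path queries}\label{sec:expr}

We first give the inclusions that hold, and then the counterexample.

\paragraph{\textbf{1. Expressions that can be translated}}
The textbook passage from regular expressions to grammars needs just one more
rule to cover nesting.

\begin{proposition}\label{prop:incl}
Let $e$ be an nre.
\begin{compactenum}
\item If $e$ has no nesting, then it is expressible in CFPQ.
\item In every case, $e$ is expressible in CFPQ$^+$.
\item If $e$ is flat, then it is expressible in UCCFPQ, and in CCFPQ if it also
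has no union.
\end{compactenum}
\end{proposition}
\begin{proof}
Introduce a non-terminal $v_f$ for each subexpression $f$ and for $\self$, with
the rules
\begin{gather*}
v_l\to l\quad(l\text{ a label}),\qquad v_{f/g}\to v_fv_g,\qquad
v_{f|g}\to v_f,\qquad v_{f|g}\to v_g,\\
v_{f^*}\to\epsilon,\qquad v_{f^*}\to v_fv_{f^*}.
\end{gather*}
Without nesting, $\R_{v_f}(G)=\sem{f}_G$ by induction on $f$. This proves
item~1.

For $\nexts$, $\edges$, $\nodes$, and $\self$, let $t_{\axis}(x,y,z)$ be,
respectively,
\[
(x,z,y),\qquad (x,y,z),\qquad (z,x,y),\qquad
v_{\self}(x,y)\wedge v_{\self}(x,z).
\]
For an inverse axis, exchange $x$ and $y$. In all cases $t_{\axis}(x,y,z)$ says
that $(x,y)\in\sem{\axis\cc z}_G$. Hence $\axis\cc[f]$ is expressed by
$\mathbf q(x,y):=t_{\axis}(x,y,z)\wedge v_f(z,w)$, which uses the grammar
already built for $f$. The rule $v_{\axis\cc[f]}\to\langle\mathbf q\rangle$
completes the induction for item~2.

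For item~3, labels and starred subexpressions are covered by item~1. If
$\mathbf q_f$ and $\mathbf q_g$ express $f$ and $g$, then $f/g$, $f|g$, and
$\axis\cc[f]$ are expressed by
\begin{equation}\label{eq:ops}
\mathbf q_f(x,z)\wedge\mathbf q_g(z,y),\quad
\mathbf q_f(x,y)\vee\mathbf q_g(x,y),\quad
t_{\axis}(x,y,z)\wedge\mathbf q_f(z,w).
\end{equation}
Rename the quantified variables apart and distribute $\wedge$ over $\vee$. Only
a union introduces a disjunction. \qed
\end{proof}

\paragraph{\textbf{2. A permutation that grammars cannot see}}
Fix an IRI $r$. Given a finite set $K$ of IRIs with $r\in K$, choose an IRI
$p\notin K$ and a finite nonempty set $W$ of IRIs disjoint from $K\cup\{p\}$.
For a permutation $\sigma$ of $W$, define
\[
G_\sigma=\{(a,r,b)\mid a,b\in W\}\ \cup\
\{(a,p,\sigma(a))\mid a\in W\}\ \cup\ \{(p,p,p)\}.
\]
The predicates are $p$ and $r$, and of these only $p$ occurs as a subject. So
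both $\nexts\cc[\nexts]$ and $!r$ follow exactly the triples with predicate
$p$. If $e$ is $(\nexts\cc[\nexts])^*$ or $(!r)^*$, then for $a,b\in W$,
\begin{equation}\label{eq:cycle}
(a,b)\in\sem{e}_{G_\sigma}\iff a\text{ and }b\text{ lie on the same cycle of }
\sigma.
\end{equation}
A grammar, in contrast, learns nothing about $\sigma$.

\begin{lemma}\label{lem:sym}
Suppose that the terminals of a grammar are labels mentioning only IRIs in $K$.
Then each $\R_v(G_\sigma)$ is independent of $\sigma$. It is also invariant
under every permutation of $W$, extended by fixing $p$ and $r$.
\end{lemma}
\begin{proof}
On $G_\sigma$, the label $\self$ denotes the identity on $W\cup\{p,r\}$, and
\begin{align*}
\sem{\nexts}&=(W\times W)\cup\{(p,p)\},&\sem{\nexts\cc r}&=W\times W,\\
\sem{\edges}&=(W\times\{p,r\})\cup\{(p,p)\},&\sem{\self\cc r}&=\{(r,r)\},\\
\sem{\nodes}&=(\{p,r\}\times W)\cup\{(p,p)\}.
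\end{align*}
Every other permitted label denotes a converse of one of these or the empty
relation, because $K\cap\adom(G_\sigma)=\{r\}$ and $r$ occurs only as a
predicate. All these relations have both properties, and composition and union
preserve them. \qed
\end{proof}

\paragraph{\textbf{3. Expressions that cannot be translated}}
Redirecting two triples now refutes the inclusion of nre in UCCFPQ. Since
$(\nexts\cc[\nexts])^*$ has no union, it also refutes the inclusion of
union-free nre in CCFPQ.

\begin{proposition}\label{prop:no-ucc}
Neither $(\nexts\cc[\nexts])^*$ nor $(!r)^*$ is expressible in UCCFPQ.
\end{proposition}
\begin{proof}
Suppose that $\mathbf q$ expresses one of them and has fewer than $n$
variables. Let $K$ consist of $r$ and the IRIs in its grammars. Identify $W$
with $\mathbb Z_{2n}$ and let $\sigma(i)=i+1$. By~\eqref{eq:cycle}, some
assignment witnesses that $(0,n)$ is an answer on $G_\sigma$. It takes fewer
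than $n$ values, so it avoids both $i$ and $i+n$ for some $0\le i<n$.

Obtain $\tau$ from $\sigma$ by exchanging the images of $i$ and $i+n$. On
$G_\tau$ the assignment still satisfies its triple patterns, since only triples
with subject $i$ or $i+n$ have changed. It satisfies its context-free atoms by
Lemma~\ref{lem:sym}. So $(0,n)$ is an answer on $G_\tau$. But the cycle
$\{i+1,\ldots,i+n\}$ of $\tau$ contains $n$ and not $0$,
contradicting~\eqref{eq:cycle}. \qed
\end{proof}

\section{Context-free SPARQL}\label{sec:cfsparql}

This section shows that the SPARQL operators, including the negation available
through $\OPT$, do not overcome the counterexample.

\paragraph{\textbf{The languages and their evaluation}}
The atoms of \emph{cfSPARQL} are the triple patterns and the binary atoms
$(x,v,y)$, where $v(x,y)$ is a CFPQ. The language \emph{uccfSPARQL} allows a
UCCFPQ in place of $v$. The two are equally expressive, with a linear
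translation, since a UCCFPQ can be written with $\UNION$, $\SELECT$, and
$\andd$.

We define \emph{cfSPARQL$^+$} like cfSPARQL, except that a terminal may also be
$\langle P\rangle_{x,y}$ for a previously constructed cfSPARQL$^+$ pattern $P$.
This terminal denotes the pairs $(\mu(x),\mu(y))$ such that $\mu\in\sem{P}_G$
is defined on $x$ and $y$.

\begin{proposition}\label{prop:pspace}
The evaluation of cfSPARQL, of uccfSPARQL, and of cfSPARQL$^+$ has polynomial
data complexity and PSPACE-complete combined complexity.
\end{proposition}
\begin{proof}
These languages contain SPARQL, whose evaluation problem is
PSPACE-complete~\cite{sparql}. For the upper bounds it suffices to treat
cfSPARQL$^+$.

Suppose that the relations of the binary atoms of $P$ are stored. Decide
$\mu\in\sem{P}_G$ by the recursion in the proof of Lemma~\ref{lem:fo}, running
through the sets $Y,Z$ and the quantified values one at a time. The depth is at
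most $|P|$ and each level needs polynomial space. Running through all mappings
$\mu$ then yields the relation of $\langle P\rangle_{x,y}$. Working from the
inside out, alternate this step with the fixed-point computation in the proof
of Proposition~\ref{prop:np}. We store polynomially many relations, each with
at most $|\adom(G)|^2$ pairs. For a fixed pattern, the loops have polynomial
length and constant nesting depth, so the time is polynomial. \qed
\end{proof}

\paragraph{\textbf{A limit on the expressiveness of cfSPARQL}}
On the graphs $G_\sigma$, Lemma~\ref{lem:sym} leaves a pattern with only
first-order access to $\sigma$, which cannot tell one long cycle from two.

\begin{proposition}\label{prop:no-cf}
Neither $(\nexts\cc[\nexts])^*$ nor $(!r)^*$ is expressible in cfSPARQL, and
hence neither is expressible in uccfSPARQL.
\end{proposition}
\begin{proof}
Suppose that $P$ expresses one of them. Let $K$ consist of $r$ and all IRIs in
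$P$ and its grammars. Using Lemma~\ref{lem:fo}, put
\[
\theta(z)=\forall x\,\forall y\,\bigl(T(x,z,y)\to\varphi_{P,\{x,y\}}\bigr).
\]
By~\eqref{eq:cycle}, $G_\sigma^P\models\theta(r)$ exactly when $\sigma$ has a
single cycle. Let $k$ be the quantifier rank of $\theta$, let $n=k2^k+1$, and
take $|W|=2n$. Let $\sigma$ have one cycle, and let $\tau$ have two cycles of
length $n$. We reach a contradiction by showing that Duplicator wins the
$k$-round game on $(G_\sigma^P,r)$ and $(G_\tau^P,r)$.

She answers $p$ with $p$, $r$ with $r$, and elements of $W$ with elements of
$W$. When $j$ rounds remain, she ensures that all chosen pairs $(a,a')$ and
$(b,b')$ in $W\times W$ satisfy
\begin{equation}\label{eq:inv}
\sigma^t(a)=b\iff\tau^t(a')=b'\qquad\text{for all integers }|t|\le2^j.
\end{equation}
This condition is symmetric in the two pairs. It holds for a pair with itself,
since every cycle is longer than $2^k$. Suppose that $j\ge1$ rounds remain and
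Spoiler picks $c\in W$ in $G_\sigma^P$. A move in $G_\tau^P$ is answered in the
same way.
\begin{compactitem}
\item If $c=\sigma^s(a)$ for a chosen pair $(a,a')$ and some $|s|\le2^{j-1}$,
she answers $c'=\tau^s(a')$. For $|t|\le2^{j-1}$, the condition for $(c,c')$
and $(b,b')$ is~\eqref{eq:inv} with exponent $s+t$.
\item Otherwise she answers any $c'\in W$ not of the form $\tau^s(a')$ with
$(a,a')$ chosen and $|s|\le2^{j-1}$. This excludes at most $k(2^k+1)<2n$
elements. For $(c,c')$ and any earlier pair, both sides of the new condition
are false.
\end{compactitem}
At the end, the case $t=0$ of~\eqref{eq:inv} shows that the chosen pairs, with
$(p,p)$ and $(r,r)$, form a partial injection. By the case $t=1$, it preserves
$T$ in both directions. It extends to a permutation of $W\cup\{p,r\}$ fixing
$p$ and $r$, so by Lemma~\ref{lem:sym} it preserves every $\R_v$ in both
directions. Each unary relation is $\{r\}$ or empty. Thus the map is a partial
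isomorphism. \qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:sym} does not use context-freeness. So
Propositions~\ref{prop:no-ucc} and~\ref{prop:no-cf} remain true when grammars
are replaced by arbitrary languages over finitely many labels.
\end{remark}

\section{Relations to expressions with negation}\label{sec:neg}

It remains to extend the inclusions to patterns with negation and to show that
they are strict.

\paragraph{\textbf{The inclusions}}
Negation is simulated by the familiar combination of $\OPT$ and $\bound$.

\begin{proposition}\label{prop:neg}
Every nSPARQL$^\neg$ pattern is expressible in cfSPARQL$^+$. If all its
expressions are flat, then it is expressible in cfSPARQL.
\end{proposition}
\begin{proof}
We construct by induction a pattern $P_e$ expressing $(x,e,y)$, and substitute
renamed copies for the atoms. An atom $(x,e,x)$ is first rewritten with a fresh
variable, $\FILTER$, and $\SELECT$.

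Labels are CFPQs. For composition, union, and nesting, write~\eqref{eq:ops}
with $\andd$, $\UNION$, and $\SELECT$. Let $D(z)=(z,v_{\self},z)$, which ranges
over $\adom(G)$. Then $e-f$ is expressed by
\[
\bigl(P_e\OPT(P_f\andd D(z))\bigr)\FILTER\neg\bound(z),
\]
because an answer of $e$ acquires a value for $z$ exactly when it is also an
answer of $f$. Replacing $P_e$ by $D(x)\andd D(y)$ expresses $f^c$. A flat
$e^*$ is a CFPQ by Proposition~\ref{prop:incl}(1). An arbitrary $e^*$ is
expressed by $(x,v,y)$ with the rules $v\to\epsilon$ and
$v\to\langle P_e\rangle_{x,y}\,v$. Only this last step leaves cfSPARQL. \qed
\end{proof}

\paragraph{\textbf{Strictness}}
One query gives all the separations in the opposite direction. The proof is the
standard argument that MSO cannot define $\{a^nb^n\}$
(see~\cite[Chapter~7]{libkin}), applied directly to RDF graphs.

\begin{proposition}\label{prop:strict}
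Let $a\ne b$ be IRIs. The CFPQ $v(x,y)$ with the rules
\[
v\to(\nexts\cc a)(\nexts\cc b),\qquad v\to(\nexts\cc a)\,v\,(\nexts\cc b)
\]
is not expressible in nSPARQL$^\neg$, even if triple patterns are also allowed
as atoms.
\end{proposition}
\begin{proof}
Every nre$^\neg$ is MSO-definable from $T$ and the unary relations. Labels and
all operators except the star are first-order, and if $\psi$ defines $e$, then
$e^*$ is defined by
\[
\forall Z\,\Bigl(\bigl(x\in Z\wedge\forall s\,\forall t\,
((s\in Z\wedge\psi(s,t))\to t\in Z)\bigr)\to y\in Z\Bigr).
\]
So if a pattern $P$ expresses $v(x,y)$, then by Lemma~\ref{lem:fo} an MSO
formula over this finite signature defines it.

Take distinct IRIs $u_0,u_1,\ldots,w_1,w_2,\ldots$ other than $a$, $b$, and
those in $P$. Put $w_0=u_0$ and, for $m,n\ge1$,
\[
A_m=\{(u_i,a,u_{i-1})\mid1\le i\le m\},\quad
B_n=\{(w_{i-1},b,w_i)\mid1\le i\le n\}.
\]
The answers on $A_m\cup B_n$ are the pairs $(u_i,w_i)$ with
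$1\le i\le\min(m,n)$. Consider the MSO sentence saying that there is an answer
$(x,y)$ such that $x$ is not the object of a triple and $y$ is not the subject
of a triple. It holds on $A_m\cup B_n$ exactly when $m=n$. Let $k$ be its
quantifier rank.

There are finitely many equivalence classes, so for some $m\ne n$ Duplicator
wins the $k$-round MSO game on $(A_m,u_0)$ and $(A_n,u_0)$. On $A_m\cup B_n$
and $A_n\cup B_n$, she follows that strategy on the first part and copies
Spoiler on the second, treating a set as the union of its two parts. The parts
share only $u_0$, where her two strategies agree, and every triple lies within
one part. So she wins, although the sentence distinguishes the two graphs. This
is a contradiction. \qed
\end{proof}

\subsection{Overview}

Together, the propositions give the corrected form of the main result
of~\cite{source}.

\begin{corollary}\label{cor:main}
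Under set semantics, the following hold.
\begin{compactenum}
\item UCCFPQ is incomparable with nre. The language cfSPARQL is incomparable
with nSPARQL, with nSPARQL$^\neg$, and with SPARQL extended by property paths.
\item UCCFPQ strictly contains flat nre. The language cfSPARQL strictly
contains SPARQL and the fragment of nSPARQL$^\neg$ with flat expressions.
\item CFPQ$^+$, and hence UCCFPQ$^+$, strictly contains nre. The language
cfSPARQL$^+$ strictly contains nSPARQL, nSPARQL$^\neg$, and SPARQL extended by
property paths.
\item Evaluation is NP-complete for UCCFPQ and UCCFPQ$^+$, and PSPACE-complete
for cfSPARQL and cfSPARQL$^+$. All four have polynomial data complexity.
\end{compactenum}
\end{corollary}
\begin{proof}
Item~1 follows from Propositions~\ref{prop:no-ucc}, \ref{prop:no-cf},
and~\ref{prop:strict}. The inclusions in items~2 and~3 follow from
Propositions~\ref{prop:incl} and~\ref{prop:neg}, since triple patterns are
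atoms of cfSPARQL. They are strict by Proposition~\ref{prop:strict}. Item~4
restates Propositions~\ref{prop:np} and~\ref{prop:pspace}. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Context-free recursion and nesting extend regular paths in different
directions. A grammar can compare the lengths of two parts of a path, which
nSPARQL cannot do. A nested expression can repeat a test along a path of
unbounded length, which cfSPARQL cannot do in general. The inclusions claimed
in~\cite{source} therefore fail, while its separation from nSPARQL and its
complexity classes are correct. Allowing subqueries as terminals restores the
inclusions within the same complexity classes.

Flatness is a sufficient condition for an nre to be expressible in the original
cfSPARQL. We have not characterized all such nre, and we leave open whether
this property is decidable.

\end{document}
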